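\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\medskip}
\title{Time-Varying Dynamical Networks with Rotating Eigenvectors
And Their Exact Synchronization Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
\begin{minipage}{15cm}
{\it Abstract:} {\bf The synchronization criterion of L\"u and Chen for
time-varying networks requires the eigenvectors of the coupling
configuration matrix to keep their directions. In this paper, we let the
eigenvector frame rotate rigidly. We prescribe the eigenvalues, or bands
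containing them, and bounds on the speeds at which the eigenspaces turn
toward one another. We prove that all networks with these data, of any size
and with weights of either sign, are exponentially stable transversely to
the synchronization manifold, in the linearized sense, if and only if a
system of coupled Lyapunov inequalities is solvable. It has one Lyapunov
matrix, of the size of a single node, for each eigenvalue or band. All data
may be bounded measurable functions of time, and zero speed gives back the
criterion of L\"u and Chen. For constant coupling data we also treat compact
invariant sets, including chaotic attractors. For one band of positive
Laplacian eigenvalues, the criterion remains necessary if a common decay
rate is required only of switching unweighted graphs.}
\end{minipage}
\end{center}

\section*{\centerline{I. INTRODUCTION}}

A network of identical dynamical nodes may have a very large dimension, and
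a useful synchronization criterion should be stated in the dimension $n$ of
one node. For static networks, the master stability function of Pecora and
Carroll [2] achieves this with one $n$-dimensional linear system for each
eigenvalue of the coupling configuration matrix. L\"u and Chen [1, Theorem 3]
gave a necessary and sufficient condition of the same kind for a
time-varying matrix $C(t)$. They assume that $C(t)^T$ has an eigenvector
matrix $\Phi(t)$ for which $\frac{d}{dt}(\Phi^{-1})\,\Phi$ is diagonal.
Under this assumption each eigenvector may change its length but not its
direction, so the matrices $C(t)$ commute.

Later reductions to the node dimension also rely on a fixed basis. Examples
are the commutative evolutions of Boccaletti {\it et al.} [3], the
simultaneously triangularizable topologies of Zhao, Hill and Liu [4], and the
recent switching-dependent master stability function of Jeter {\it et al.}
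[5], who note that without a common eigenbasis one must use the full
monodromy matrix. The work closest to our setting is that of del Genio
{\it et al.} [6]. They write the variational equation in the moving
eigenbasis, where the rotation couples all the modes, and evaluate its
Lyapunov exponent numerically. In the noncommuting case there are also
sufficient conditions, based on a Lyapunov function common to all modes
[7,8] or on fast switching [9]. To our knowledge, no exact criterion in the
node dimension has been available for eigenvectors that rotate at a finite,
nonzero speed.

This paper provides such a criterion. We divide the transverse spectrum into
$m$ groups and bound by $\omega_{kl}(t)$ the speed at which the $l$th
invariant subspace turns toward the $k$th. Theorem 1 states that all networks
with these data are transversely stable if and only if $m$ coupled Lyapunov
inequalities are solvable. If they are not, then a network with $mn+1$ nodes,
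possibly with some negative weights, fails to be transversely stable. Thus no
better sufficient condition can be formulated in terms of these data. The
theorem of [1] is the case $\omega=0$, and the common Lyapunov function is the
case $m=1$. We then obtain a version on compact invariant sets, and show that
for one positive band the worst decay rate is approached by unweighted graphs.

The necessity proof builds on a principle from robust control, namely that a
quadratic test can become exact when the uncertainty is allowed to be dynamic
[10,11] or of higher dimension [12]. The passage to Gram matrices and convex
duality is in the spirit of Rantzer [13]. For a single band and constant data,
our result is a continuous-time relative of the similarity theorem of Shalit
and Shamovich [14], and numerical evidence for the tightness of a related
discrete-time test on time-varying graphs was given in [15]. These results do
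not cover prescribed rotation speeds or the time-varying Jacobian along a
general orbit. The main new step here is Lemma 3.

Section II describes the network class and collects some preliminaries.
Section III contains the criteria and an example whose critical rotation speed
is found exactly. Section IV concludes the paper.

\section*{\centerline{II. A NETWORK MODEL WITH ROTATING EIGENVECTORS}}

We write $\He B=B+B^T$ and $\ip{B}{B'}=\tr B^TB'$. The operator and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite
order. Relations between measurable functions of time are understood almost
everywhere. Exponential stability always means stability that is uniform in
the initial time.

\subsection*{A. The Network Class}

As in [1], consider
\begin{equation}\label{net}
\dot x_i=f(x_i)+\sum_{j=1}^Nc_{ij}(t)A(t)x_j,\qquad x_i\in\R^n,\quad
i=1,\dots,N,
\end{equation}
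where $f$ is continuously differentiable and $C(t)=(c_{ij}(t))$ satisfies
$C(t)\one=0$. The weights $c_{ij}$ may have either sign. Fix a solution $s(t)$,
$t\ge0$, of $\dot x=f(x)$ and put $J(t)=Df(s(t))$. We assume that $J$, $A$ and
$C$ are bounded and measurable.

The variational equation about $(s,\dots,s)$ is $\dot Y=JY+AYC^T$, with
$Y\in\R^{n\times N}$. Let $\Pi=I-\one\one^T/N$. Since $C^T=\Pi C^T$, the
transverse part $Y\Pi$ satisfies a closed equation.

\head{Definition 1:} Network (\ref{net}) is {\it transversely stable with rate
$\gamma>0$} if there is a $K$ such that all solutions of the variational
equation satisfy
$$\|Y(t)\Pi\|_F\le Ke^{-\gamma(t-\tau)}\|Y(\tau)\Pi\|_F,\qquad t\ge\tau\ge0.$$
It is {\it transversely stable} if this holds for some $\gamma>0$.
\medskip

We next describe eigenvalues and bands in a single notation. Let
$G=(g_{\alpha\beta})\in\R^{q\times q}$. For a symmetric matrix $\Theta$
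consisting of $q\times q$ square blocks $\Theta^{\alpha\beta}$, put
$$G[\Theta]=\sum_{\alpha,\beta}g_{\alpha\beta}\Theta^{\alpha\beta},\qquad
I[\Theta]=\sum_\alpha\Theta^{\alpha\alpha},\qquad
\mathcal W(G)=\{G[\Theta]:\ \Theta\succeq0,\ I[\Theta]=I\}.$$
This is the real version of Arveson's matrix range [16]. Equivalently,
$\mathcal W(G)$ consists of the matrices $\sum_jT_j^TGT_j$ with
$\sum_jT_j^TT_j=I$. In each dimension it is a compact convex set, invariant
under orthogonal similarity. It contains $g_{11}I$, and its members have norm
at most $\|G\|$. The principal cases are as follows.
\begin{itemize}
\item[(i)] If $G=\lambda$ is a scalar, the only members are the matrices
$\lambda I$. This describes one eigenvalue of arbitrary multiplicity.
\item[(ii)] If $G=\diag\{\lambda^-,\lambda^+\}$, the members are the symmetric
matrices with spectrum in $[\lambda^-,\lambda^+]$. This describes a band.
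\item[(iii)] If $G=\left(\begin{smallmatrix}\lambda&2r\\0&\lambda
\end{smallmatrix}\right)$, then by Ando's theorem [17] the members are the real
matrices with numerical range in the disc $|z-\lambda|\le r$. This describes a
band of a directed network, which need not be diagonalizable.
\end{itemize}

\head{Definition 2:} Let $G_k(t)\in\R^{q_k\times q_k}$, $1\le k\le m$, and
$\omega_{kl}(t)=\omega_{lk}(t)\ge0$, $k\ne l$, be bounded and measurable.
Network (\ref{net}) belongs to the class $\mathcal N(G,\omega)$ if there is a
locally absolutely continuous $\Phi(t)\in\R^{N\times(N-1)}$, whose columns form
a basis of $\one^\perp$, such that
\begin{equation}\label{frame}
C^T\Phi=\Phi M,\qquad \dot\Phi=\Phi\Omega,\qquad \Omega^T=-\Omega,
\end{equation}
where $M=\diag\{M_1,\dots,M_m\}$ has blocks of fixed sizes
$d_1,\dots,d_m\ge1$ and, in the same partition,
\begin{equation}\label{adm}
M_k(t)\in\mathcal W(G_k(t)),\qquad
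\|\Omega_{kl}(t)\|\le\omega_{kl}(t)\quad(k\ne l).
\end{equation}
A pair $(M,\Omega)$ is {\it admissible} if $M$ is measurable and block
diagonal, $\Omega$ is locally integrable and skew-symmetric, and (\ref{adm})
holds.
\medskip

The sizes $d_k$, and hence $N$, are not prescribed. The basis need not be
orthonormal, but it moves rigidly: $\Phi(t)=\Phi(0)O(t)$ with $O(t)$
orthogonal. For an undirected network with an orthonormal eigenbasis,
$\|\Omega_{kl}\|=\|\Pi_k\dot\Pi_l\|$, where $\Pi_k$ is the projection onto the
$k$th invariant subspace. Only the motion between different groups is
restricted. In particular, $C(t)$ may jump inside a band.

\subsection*{B. Mathematical Preliminaries}

The following lemma relates Definition 1 to the notion of synchronization used
in [1, Theorem 3].

\head{Lemma 1:} Suppose that $s(t)$ is an exponentially stable solution of
$\dot x=f(x)$, and that $Df$ is bounded and Lipschitz on a ball of fixed radius
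about $s(t)$, uniformly in $t$. Then $(s,\dots,s)$ is an exponentially stable
solution of (\ref{net}) if and only if the network is transversely stable.

\head{Proof.} For a system whose Jacobian is bounded and Lipschitz near a
solution, uniformly in $t$, exponential stability of that solution is
equivalent to exponential stability of the linearization [18, Theorem 4.15].
(The proof needs only measurability in $t$.) We apply this both to the node and
to the network. The mean $\bar y=Y\one/N$ satisfies
$\dot{\bar y}=J\bar y+A(Y\Pi)C^T\one/N$. Hence the variational equation is
block triangular with bounded coefficients, and its $\bar y$-block is
exponentially stable. It is therefore exponentially stable exactly when its
$Y\Pi$-block is. \done

For a network in $\mathcal N(G,\omega)$, put $V=Y\Phi=(V_1,\dots,V_m)$ with
$V_k\in\R^{n\times d_k}$. As in [6], we obtain
\begin{equation}\label{mov}
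\dot V_k=JV_k+AV_kM_k+\sum_{l=1}^mV_l\Omega_{lk},\qquad k=1,\dots,m.
\end{equation}
Since $\|V\|_F=\|Y\Pi\Phi(0)\|_F$, transverse stability is equivalent to
exponential stability of (\ref{mov}), with the same rate. We use three simple
facts.
\begin{itemize}
\item[(F1)] Every admissible pair comes from a network in the class. Indeed,
solve $\dot\Phi=\Phi\Omega$ from an orthonormal basis of $\one^\perp$ and set
$C^T=\Phi M\Phi^T$. This network is undirected if the $G_k$ are symmetric.
\item[(F2)] One can always arrange that $\Omega_{kk}=0$. To do so, replace
$\Phi$ by $\Phi\diag\{O_k\}$, where $\dot O_k=-\Omega_{kk}O_k$ and $O_k(0)=I$.
This preserves (\ref{adm}) and $\|V\|_F$.
\item[(F3)] If the coefficients of a sequence of linear systems are uniformly
bounded and converge weak* on $[0,T]$, then the transition matrices converge
uniformly there. This follows from the Arzel\`a--Ascoli theorem and the
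integral equation. Also, the measurable functions with values in a given
compact convex set form a weak* compact set.
\end{itemize}

\head{Lemma 2:} Consider a family of linear systems on one finite-dimensional
space, whose transition operators satisfy
$\|\Psi(t,\tau)\|\le e^{\ell(t-\tau)}$ with a common $\ell$. Suppose that the
family is closed under concatenation along any sequence
$0=t_0<t_1<\cdots\to\infty$, and that each member is exponentially stable. Then
$\|\Psi(t,\tau)\|\le Ke^{-\gamma(t-\tau)}$ with common $K$ and $\gamma>0$.

\head{Proof.} Suppose that for every integer $j\ge1$ and every $t_*$, some
member has $\|\Psi(\tau+j,\tau)\|>1/2$ for some $\tau\ge t_*$. Choose disjoint
intervals of this kind with lengths $1,2,\dots$ and concatenate the
corresponding members. The result is not exponentially stable, a contradiction.
Hence there are $j$ and $t_*$ such that $\|\Psi(\tau+j,\tau)\|\le1/2$ for all
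members and all $\tau\ge t_*$. The growth bound now gives the claim. \done

By (F1) and the identity $\ip{V}{V\Omega}=0$, Lemma 2 applies to the systems
(\ref{mov}) with fixed block sizes whenever each of them is exponentially
stable.

\section*{\centerline{III. EXACT NETWORK SYNCHRONIZATION CRITERIA}}

We first prove the general criterion, and then treat invariant sets and
unweighted graphs.

\subsection*{A. Synchronization of Networks with Rotating Eigenvectors}

\head{Theorem 1:} Let $J$, $A$, $G_k$ and $\omega_{kl}$ be bounded and
measurable. The following statements are equivalent.
\begin{itemize}
\item[(a)] Every network in $\mathcal N(G,\omega)$ is transversely stable.
\item[(b)] Every network in $\mathcal N(G,\omega)$ with $d_1=\cdots=d_m=n$, and
thus with $mn+1$ nodes, is transversely stable.
\item[(c)] There are $p>0$, bounded Lipschitz symmetric $n\times n$ matrices
$P_k(t)\succeq pI$, and bounded measurable symmetric $n\times n$ matrices
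$R_{kl}(t)$, $k\ne l$, such that
\begin{equation}\label{L1}
I_{q_k}\otimes\Big(\dot P_k+\He(P_kJ)+\sum_{l\ne k}R_{kl}\Big)
+\He(G_k^T\otimes P_kA)\preceq-I\qquad(1\le k\le m),
\end{equation}
\begin{equation}\label{L2}
\begin{pmatrix}R_{kl}&\omega_{kl}(P_k-P_l)\\
\omega_{kl}(P_k-P_l)&R_{lk}\end{pmatrix}\succeq0\qquad(k<l).
\end{equation}
\end{itemize}
If they hold, all networks in the class have a common rate. Under the
hypotheses of Lemma 1, transverse stability in (a) and (b) may be replaced by
exponential stability of the synchronous solution of the nonlinear network.
\medskip

For an eigenvalue $G_k=\lambda_k(t)$, inequality (\ref{L1}) reads
$$\dot P_k+P_k(J+\lambda_kA)+(J+\lambda_kA)^TP_k+\sum_{l\ne k}R_{kl}\preceq-I.$$
For a band it is the same inequality at both endpoints.

The idea of the proof is that the Gram matrices $V_kV_k^T$ obey linear
equations subject to convex constraints. We first set up these equations with
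an error term. A {\it test family} $\zeta$ consists of the following functions,
all with compact support in $(0,\infty)$:
\begin{itemize}
\item Lipschitz symmetric $n\times n$ matrices $Z_k(t)$;
\item bounded measurable matrices $\Xi_k(t)\succeq0$ of order $q_kn$;
\item for $k<l$, bounded measurable matrices
$\Upsilon_{kl}(t)=\left(\begin{smallmatrix}X_{kl}&W_{kl}\\W_{kl}^T&X_{lk}
\end{smallmatrix}\right)\succeq0$ of order $2n$.
\end{itemize}
Put $X_{kk}=I[\Xi_k]$, and $W_{lk}=-W_{kl}^T$ for $k<l$. The {\it residuals} of
$\zeta$ are
\begin{equation}\label{res}
Q_k=\dot Z_k-\He\Big(JZ_k+A\,G_k[\Xi_k]+\sum_{l\ne k}\omega_{kl}W_{lk}\Big),
\qquad E_{kl}=X_{kl}-Z_k,
\end{equation}
for $1\le k,l\le m$. Their size is
$e(t)=\sum_k\|Q_k\|+\sum_{k,l}\|E_{kl}\|$. The test families form a convex
cone, and the residuals depend linearly on $\zeta$.

\head{Lemma 3:} Suppose that all systems (\ref{mov}) with admissible
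$(M,\Omega)$ and $d_1=\cdots=d_m=n$ satisfy
$\|\Psi(t,\tau)\|\le Ke^{-\gamma(t-\tau)}$ with $\gamma>0$. Then every test
family satisfies
\begin{equation}\label{key}
\int_0^\infty\sum_k\tr\Xi_k\,dt\le\kappa\int_0^\infty e\,dt,
\end{equation}
where $\kappa$ depends only on $K,\gamma,n,m,q_k$ and the bounds on
$J,A,G_k,\omega_{kl}$.

\head{Proof.} We turn the test family into a forced solution of (\ref{mov}).
In this proof $c$ denotes constants with the same dependence as $\kappa$. Let
$[0,T]$ contain the supports. Fix $\varepsilon\in(0,1)$ and $\delta>0$, and let
$g_k$ be the $(1,1)$ entry of $G_k$.

{\it Step 1: Positive Gram matrices.} Define the Lipschitz functions
$$z=\max_k\|Z_k\|,\qquad\mu=\max_k\lambda_{\max}(-Z_k),\qquad
\rho=\max\{\varepsilon z,2\mu\}+\delta,$$
and put $S_k=Z_k+\rho I$. Since $\mu\le\rho/2$ and $z\le\rho/\varepsilon$,
\begin{equation}\label{cond}
\tfrac12\rho I\preceq S_k\preceq2\varepsilon^{-1}\rho I .
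\end{equation}
Thus $V_k=S_k^{1/2}$ is Lipschitz and invertible. Moreover,
\begin{equation}\label{zV}
z\le\max_k\|S_k\|\le\|V\|_F^2 .
\end{equation}
This is clear if $z$ is an eigenvalue of some $Z_k$. Otherwise $\mu=z$, so that
$\rho\ge2z$ and (\ref{cond}) applies.

We have $\|X_{kl}\|\le z+e$. By positive semidefiniteness, $\|\Xi_k\|$ and
$\|W_{kl}\|$ are at most $c(z+e)$. Hence
\begin{equation}\label{crude}
\|\dot Z_k\|\le c(z+e),\qquad|\dot\rho|\le c(z+e),\qquad\rho\le2z+\delta .
\end{equation}

{\it Step 2: The blocks $M_k$ and $\Omega_{kl}$, $k\ne l$.} Call
$t\in[0,T]$ {\it good} if $2e(t)<\varepsilon z(t)$. At a good time,
$Z_k\succeq X_{kk}-eI\succeq-eI$, so $2\mu<\varepsilon z$. By continuity,
$\rho=\varepsilon z+\delta$ near $t$. Therefore, at almost every good time,
\begin{equation}\label{good}
|\dot\rho|\le c\varepsilon z,\qquad
0\preceq S_k-X_{kl}=\rho I-E_{kl}\preceq2\rho I\quad\text{for all }k,l .
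\end{equation}
At good times define
$$M_k=V_k^{-1}\big(G_k[\Xi_k]+g_k(S_k-X_{kk})\big)V_k^{-1},\qquad
\Omega_{kl}=\omega_{kl}V_k^{-1}W_{kl}V_l^{-1}.$$
To see that $M_k\in\mathcal W(G_k)$, add $S_k-X_{kk}$ to the $(1,1)$ block of
$\Xi_k$ and multiply on both sides by $I_{q_k}\otimes V_k^{-1}$. The resulting
$\Theta\succeq0$ has $I[\Theta]=I$ and $G_k[\Theta]=M_k$. By (\ref{good}) we also
have
$\left(\begin{smallmatrix}S_k&W_{kl}\\W_{kl}^T&S_l\end{smallmatrix}\right)
\succeq0$ for $k<l$, which gives $\|\Omega_{kl}\|\le\omega_{kl}$. Clearly
$\Omega_{lk}=-\Omega_{kl}^T$. At all other times set $M_k=g_kI$ and
$\Omega_{kl}=0$.

Consider the symmetric matrices
$$D_k=\dot S_k-\He\Big(JS_k+AV_kM_kV_k+\sum_{l\ne k}V_l\Omega_{lk}V_k\Big).$$
At good times,
$$D_k=Q_k+\dot\rho I-\rho\He J-g_k\He\big(A(S_k-X_{kk})\big),$$
so $\|D_k\|\le e+c(\varepsilon z+\delta)$ by (\ref{good}). At the other times
$z\le2e/\varepsilon$, and (\ref{crude}) gives
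$\|D_k\|\le c(e/\varepsilon+\delta)$. In both cases,
\begin{equation}\label{D}
\|D_k\|\le c\,(\varepsilon z+e/\varepsilon+\delta).
\end{equation}

{\it Step 3: The blocks $\Omega_{kk}$.} Put $U_k=\frac12D_kV_k^{-1}$ and define
$\Omega_{kk}$ on $[0,T]$ by
$$V_k\Omega_{kk}=\dot V_k-JV_k-AV_kM_k-\sum_{l\ne k}V_l\Omega_{lk}-U_k .$$
Multiply on the right by $V_k$ and apply $\He$. Since
$\He(\dot V_kV_k)=\dot S_k$, we get
$V_k(\Omega_{kk}+\Omega_{kk}^T)V_k=D_k-D_k=0$. So $\Omega_{kk}$ is
skew-symmetric, and it is bounded and measurable. Set $\Omega_{kk}=0$ for
$t>T$. The pair $(M,\Omega)$ is now admissible with all $d_k=n$, and on $[0,T]$
the function $V$ solves (\ref{mov}) with the added forcing
$U=(U_1,\dots,U_m)$. By (\ref{cond}) and (\ref{D}),
\begin{equation}\label{VU}
\|V\|_F\|U\|_F\le c\,\varepsilon^{-1/2}(\varepsilon z+e/\varepsilon+\delta).
\end{equation}

{\it Step 4: The estimate.} Let $\Psi$ be the transition operator of this pair,
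and let $H(t)=\int_t^\infty\Psi(\sigma,t)^*\Psi(\sigma,t)\,d\sigma$. Then
$0\preceq H\preceq(K^2/2\gamma)I$ and
$$\frac{d}{dt}\ip{V}{HV}=-\|V\|_F^2+2\ip{HV}{U}.$$
Integrate over $[0,T]$, and use $\|V(0)\|_F^2=mn\delta$, (\ref{zV}) and
(\ref{VU}):
$$\int_0^Tz\,dt\le c\delta+c\int_0^T\big(\varepsilon^{1/2}z
+\varepsilon^{-3/2}e+\varepsilon^{-1/2}\delta\big)dt .$$
Choose $\varepsilon$ with $c\varepsilon^{1/2}\le1/2$ and let $\delta\to0$. This
bounds $\int z$ by a constant times $\int e$. Finally,
$\tr\Xi_k=\tr X_{kk}\le n(z+e)$, which gives (\ref{key}). \done

\head{Proof of Theorem 1.} We use twice the following identities, valid for
symmetric $P$, $R$ and $\Xi$:
\begin{equation}\label{adj}
\ip{R}{I[\Xi]}=\ip{I\otimes R}{\Xi},\qquad
\ip{P}{\He(A\,G[\Xi])}=\ip{\He(G^T\otimes PA)}{\Xi}.
\end{equation}

(c)$\Rightarrow$(a). Let $V$ solve (\ref{mov}), with arbitrary block sizes. Put
$X_k=V_kV_k^T$ and $\mathcal V=\sum_k\ip{P_k}{X_k}$. At a given time, write
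$M_k=G_k[\Theta_k]$ as in the definition of $\mathcal W(G_k)$, and let
$\Xi_k=(I\otimes V_k)\Theta_k(I\otimes V_k)^T\succeq0$. Then $I[\Xi_k]=X_k$ and
$G_k[\Xi_k]=V_kM_kV_k^T$. For $k<l$, write $\Omega_{kl}=\omega_{kl}B_{kl}$ with
$\|B_{kl}\|\le1$, and put $W_{kl}=V_kB_{kl}V_l^T$. The skew-symmetric blocks
$\Omega_{kk}$ do not contribute to $\dot X_k$, so
$$\dot{\mathcal V}=\sum_k\ip{I\otimes(\dot P_k+\He(P_kJ))
+\He(G_k^T\otimes P_kA)}{\Xi_k}
-2\sum_{k<l}\omega_{kl}\ip{P_k-P_l}{W_{kl}}.$$
The matrix
$\left(\begin{smallmatrix}X_k&W_{kl}\\W_{kl}^T&X_l\end{smallmatrix}\right)$ is
positive semidefinite. Pairing it with (\ref{L2}) gives
$$-2\omega_{kl}\ip{P_k-P_l}{W_{kl}}\le\ip{R_{kl}}{X_k}+\ip{R_{lk}}{X_l}.$$
Now (\ref{L1}) yields $\dot{\mathcal V}\le-\sum_k\tr\Xi_k=-\|V\|_F^2$. If
$pI\preceq P_k\preceq\bar pI$, the network is transversely stable with rate
$1/(2\bar p)$.

(a)$\Rightarrow$(b) is immediate.

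(b)$\Rightarrow$(c). By Lemma 2, the hypothesis of Lemma 3 holds. Let
$\mathcal R\zeta=(Q_k,E_{kl})$, regarded as an element of the space of
integrable tuples of symmetric matrices with the norm
$\|\mathcal R\zeta\|_1=\int e$. Let $h(\zeta)$ be the left side of (\ref{key}).
On this space define
$$\nu(y)=\inf_\zeta\big\{\kappa\|y+\mathcal R\zeta\|_1-h(\zeta)\big\}.$$
By (\ref{key}), $|\nu(y)|\le\kappa\|y\|_1$. Since the test families form a
convex cone, $\nu$ is sublinear, and $\nu(-\mathcal R\zeta)\le-h(\zeta)$. The
Hahn--Banach theorem gives a linear functional dominated by $\nu$. It is
represented by measurable symmetric matrices $P_k(t)$ and $R_{kl}(t)$,
$1\le k,l\le m$, of norm at most $\kappa$, and every test family satisfies
\begin{equation}\label{dual}
\int_0^\infty\Big(\sum_k\ip{P_k}{Q_k}+\sum_{k,l}\ip{R_{kl}}{E_{kl}}\Big)dt
\ge\int_0^\infty\sum_k\tr\Xi_k\,dt .
\end{equation}
We apply (\ref{dual}) to families with only one nonzero component.

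If that component is $Z_k$, both signs are allowed. Hence, in the sense of
distributions,
\begin{equation}\label{Pdot}
\dot P_k+\He(P_kJ)+\sum_{l=1}^mR_{kl}=0 .
\end{equation}
In particular, $P_k$ may be taken Lipschitz. If the component is $\Xi_k$, then
(\ref{adj}) and the arbitrariness of $\Xi_k\succeq0$ give
$$I\otimes R_{kk}-\He(G_k^T\otimes P_kA)\succeq I.$$
Eliminating $R_{kk}$ by (\ref{Pdot}), we obtain (\ref{L1}). If the component is
$\Upsilon_{kl}$, then $Q_k=-Q_l=\omega_{kl}\He W_{kl}$, and the integrand on the
left of (\ref{dual}) is
$$2\omega_{kl}\ip{P_k-P_l}{W_{kl}}+\ip{R_{kl}}{X_{kl}}+\ip{R_{lk}}{X_{lk}}.$$
Its integral is nonnegative for every $\Upsilon_{kl}\succeq0$, which is
(\ref{L2}).

It remains to bound $P_k$ from below. By (\ref{L2}), $R_{kl}\succeq0$ for
$l\ne k$, so the $(1,1)$ block of (\ref{L1}) gives
$\dot P_k+\He(P_k(J+g_kA))\preceq-I$. The system $\dot v=(J+g_kA)v$ is
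exponentially stable, because the pair $M=\diag\{g_kI\}$, $\Omega=0$ is
admissible. Choose $\ell>0$ with $\|J+g_kA\|\le\ell$. Integrating along a
solution and using the boundedness of $P_k$, we find
$$v(t)^TP_k(t)v(t)\ge\int_t^\infty\|v\|^2d\sigma\ge\|v(t)\|^2/(2\ell).$$
This proves (c). The last assertion of the theorem follows from Lemma 1. \done

\head{Remarks:} 1) Theorem 1 contains the criterion of [1]. There the
eigenvalues $\lambda_2(t),\dots,\lambda_N(t)$ are real and eventually nonzero,
and $\frac d{dt}(\Phi^{-1})\Phi=\diag\{\beta_k\}$, so that
$\phi_k(t)=\phi_k(0)\exp(-\int_0^t\beta_k)$. The vectors
$\phi_2(0),\dots,\phi_N(0)$ form a constant basis of $\one^\perp$. We may
therefore take the scalars $\lambda_2,\dots,\lambda_N$ as the $G_k$, and
$\omega=0$. One can then choose $R_{kl}=0$, and (c) says exactly that each system
$$\dot w=(J+\lambda_k(t)A)w,\qquad k=2,\dots,N,$$
is exponentially stable. For every member of this class, (\ref{mov}) consists
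of copies of these systems, so the condition is also necessary for the
individual network.

The systems in [1] have an additional term $-\beta_kI$. It has no effect on
stability when $\Phi$ and $\Phi^{-1}$ are bounded. Some such assumption is
needed in [1], since multiplying $\phi_k$ by $e^{\theta t}$ shifts $\beta_k$ by
$-\theta$ without changing the network.

2) The proof uses $J$ only as a bounded measurable matrix function. Applying it
to $J+\gamma I$ shows that the supremum of the rates common to the class equals
the supremum of those $\gamma>0$ for which (c) holds with $J+\gamma I$ in place
of $J$.

3) In general, (c) is necessary for the class and only sufficient for a given
member. The next result shows that the network size in (b) cannot be lowered
when $m=1$.

\head{Proposition 1:} Let $n\ge2$, $m=1$ and $G_1=\diag\{-3,-1\}$. There are a
linear node system and a constant matrix $A$ such that every network in the
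class with at most $n$ nodes is transversely stable, while some network with
$n+1$ nodes is not.

\head{Proof.} Take a skew-symmetric $\Sigma$ and a unit vector $u$ such that
$u,\Sigma u,\dots,\Sigma^{n-1}u$ span $\R^n$. For example, $\Sigma$ can be
irreducible and tridiagonal, with $u$ the first coordinate vector. Let
$A=I-2uu^T$ and $J=\Sigma-I+2A$. By (F2), system (\ref{mov}) becomes
$$\dot V=(\Sigma-I)V+AVB(t),\qquad B=B^T,\quad\|B\|\le1 .$$
For $d_1=n$, the choice $V=e^{t\Sigma}$, $B=V^TAV$ is a solution that does not
decay.

Now let $d_1<n$. We have
$\frac12\frac d{dt}\|V\|_F^2=\ip{V}{AVB}-\|V\|_F^2\le0$, with equality only if
$AVB=V$. Suppose that $\|V\|_F$ is a nonzero constant on $[0,1]$. Then
$V(t)=e^{t\Sigma}V(0)$ and $AV=VB$. The range of $V(t)$ is therefore
$A$-invariant, so it either contains $u$ or is orthogonal to $u$. Thus, for
almost every $t$, the vector $e^{-t\Sigma}u$ lies in the range of $V(0)$ or in
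its orthogonal complement. By analyticity, one of these two subspaces contains
$e^{-t\Sigma}u$ for all $t$ and so equals $\R^n$. This is impossible, because
$0<\operatorname{rank}V(0)<n$. Hence $\|\Psi(1,0)\|<1$ for every $B$. By (F3)
the supremum over $B$ is also less than $1$, and exponential stability
follows. \done

\subsection*{B. Synchronization on Compact Invariant Sets}

Let $\varphi_t$ be the flow of $f$, and let $\mathcal K$ be a compact set with
$\varphi_t(\mathcal K)=\mathcal K$ for all real $t$. It may be an equilibrium,
a periodic orbit or a chaotic attractor. For a function $P$ on $\mathcal K$,
write $\dot P(x)=\frac d{dt}P(\varphi_tx)|_{t=0}$.

\head{Theorem 2:} Let $A$, $G_k$ and $\omega_{kl}$ be constant. The following
statements are equivalent.
\begin{itemize}
\item[(a)] Every network in $\mathcal N(G,\omega)$ is transversely stable along
every orbit in $\mathcal K$.
\item[(b)] For every network in the class with $d_1=\cdots=d_m=n$, and along
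every orbit in $\mathcal K$, all solutions of the variational equation satisfy
$Y(t)\Pi\to0$.
\item[(c)] There are continuous symmetric matrices $P_k(x)\succ0$ and
$R_{kl}(x)$ on $\mathcal K$, with $\dot P_k$ continuous, that satisfy
(\ref{L1}) and (\ref{L2}) with $J=Df(x)$ for all $x\in\mathcal K$.
\end{itemize}

\head{Proof.} Theorem 1 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is
clear. Assume (b). The admissible pairs with $d_k=n$ and $\Omega_{kk}=0$ form a
weak* compact, shift-invariant set $\mathcal Z$. Each point of
$\mathcal K\times\mathcal Z$ has a time $T>0$ with $\|\Psi(T,0)\|<1/2$, and by
(F3) this inequality holds in a neighborhood of the point. Taking a finite
subcover and iterating, we obtain an exponential bound that is uniform on
$\mathcal K\times\mathcal Z$. By (F2), the hypothesis of Lemma 3 holds with the
same constants along all orbits in $\mathcal K$.

For each initial point $x\in\mathcal K$, the proof of Theorem 1 therefore gives
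solutions $P_k^x(t)$, $R_{kl}^x(t)$ with $pI\preceq P_k^x\preceq\kappa I$, where
$p$ and $\kappa$ do not depend on $x$. Let $T=4\kappa$. For $y$ close to $x$,
the same functions satisfy (\ref{L1}) on $[0,T]$ along the orbit of $y$, with
$-\frac12I$ on the right side. Choose a finite continuous partition of unity
$\chi_j$ on $\mathcal K$, subordinate to such neighborhoods of points $x_j$, and
put
$$P_k(x)=\frac1T\int_0^T\sum_j\chi_j(\varphi_{-t}x)\,P_k^{x_j}(t)\,dt .$$
Define $R_{kl}(x)$ by the same formula. These functions are continuous and
satisfy (\ref{L2}), and $P_k\succeq pI$. Shifting the variable of integration
shows that
$$\dot P_k(x)=\frac1T\int_0^T\sum_j\chi_j(\varphi_{-t}x)\dot P_k^{x_j}(t)\,dt
+\frac1T\sum_j\big[\chi_j(x)P_k^{x_j}(0)-\chi_j(\varphi_{-T}x)P_k^{x_j}(T)\big].$$
This is continuous in $x$, and the last term is $\preceq\frac14I$. The orbit of
$\varphi_{-t}x$ is at $x$ at time $t$, so all the inequalities being averaged
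contain the same Jacobian $Df(x)$. Thus (\ref{L1}) holds with $-\frac14I$ on the
right side. Multiplying all the matrices by $4$ gives (c). \done

When $\mathcal K$ is an equilibrium, the matrices are constant and
$\dot P_k=0$. Condition (c) is then a finite system of linear matrix
inequalities, whose size does not depend on the multiplicities $d_k$.

\subsection*{C. Synchronization of Switching Unweighted Networks}

The networks constructed in Lemma 3 may have negative weights. We now show that
for one positive band, the simplest physical networks already force the
criterion. For constants $0<a<b$, let $\mathcal U(a,b)$ be the class of
networks, of any size, with $C(t)=-cL(t)$. Here $c>0$ is a constant coupling
strength, $L(t)$ is a piecewise constant Laplacian of a simple undirected
unweighted graph, and the spectrum of $cL(t)$ on $\one^\perp$ lies in $[a,b]$.
In particular, each graph is connected.

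\head{Theorem 3:} Let $J$ and $A$ be bounded and measurable. All networks in
$\mathcal U(a,b)$ are transversely stable with a common rate if and only if
there is a bounded Lipschitz symmetric matrix $P(t)\succeq pI$, $p>0$, such that
\begin{equation}\label{common}
\dot P+P(J-\lambda A)+(J-\lambda A)^TP\preceq-I\qquad
\text{for }\lambda=a\text{ and }\lambda=b .
\end{equation}

The constant $K$ in Definition 1 may depend on the network. Put
$\bar\lambda=(a+b)/2$ and $r=(b-a)/2$. The proof rests on the following
embedding.

\head{Lemma 4:} Let $0<\sigma<r$. There are $N$, $c>0$ and
$U\in\R^{N\times n}$, with $U^TU=I$ and $U^T\one=0$, that have the following
property. Let $\mathcal S$ be the set of matrices $cL$, with $L$ the Laplacian
of a simple unweighted graph on $N$ nodes, whose spectrum on $\one^\perp$ lies
in $[a,b]$. Then for every symmetric $n\times n$ matrix $B$ with $\|B\|\le1$,
the convex hull of $\mathcal S$ contains a matrix $\bar L$ with
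$\bar LU=U(\bar\lambda I-\sigma B)$.

\head{Proof.} {\it Step 1: Positive weights.} Give the sphere of radius
$\sqrt n$ in $\R^n$ its uniform probability measure $\mu$, which has mean $0$
and covariance $I$. For small $h>0$, partition it into $N_0$ cells
$\mathcal C_i$ of equal measure and diameter at most $h$ (see [19]; for $n=1$
take the two points). Let $u_i$ be the mean of $\mathcal C_i$, and let $U_0$
have the rows $N_0^{-1/2}u_i^T$. Then $U_0^T\one=0$ and $U_0^TU_0=I+O(h)$, where
the implied constants in this step depend only on $n$. The matrix
$U_1=U_0(U_0^TU_0)^{-1/2}$ has orthonormal columns, and its rows are
$N_0^{-1/2}(u_i+O(h))^T$.

Suppose first that $B$ is symmetric and orthogonal. The matrix $\pi$ with
entries $\pi_{ij}=N_0\,\mu(\mathcal C_i\cap B\mathcal C_j)$ is symmetric and
doubly stochastic, and $\pi_{ij}>0$ implies $\|u_j-Bu_i\|\le2h$. Hence every row
of
$$\Delta=U_1B-\pi U_1$$
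has norm $O(hN_0^{-1/2})$. Every symmetric contraction is a convex combination
of symmetric orthogonal matrices, so a matrix $\pi$ with these properties
exists for every $B$ in the lemma.

We remove the error $\Delta$ exactly. Note that $\Delta^T\one=0$ and that
$U_1^T\Delta=B-U_1^T\pi U_1$ is symmetric. The symmetric matrix
$$\Gamma=\Delta U_1^T+U_1\Delta^T-U_1(U_1^T\Delta)U_1^T$$
therefore satisfies $\Gamma U_1=\Delta$ and $\Gamma\one=0$. Its entries are
$O(h/N_0)$ and its norm is $O(h)$. Put
$$W=(w_{ij})=\sigma(\pi+\Gamma)+(\bar\lambda-\sigma)\one\one^T/N_0 .$$
Then $WU_1=\sigma U_1B$ and $W\one=\bar\lambda\one$. Fix $h$ so small that, for
all $B$, the entries of $W$ are positive and its norm on $\one^\perp$ is at most
$\sigma'=(\sigma+r)/2<r$. In particular, $0<w_{ij}\le\bar\lambda$.

{\it Step 2: Unweighted graphs.} Let $q$ be a large prime and
$c=\bar\lambda/(q-1)$. Take as nodes the pairs $(i,x)$ with $1\le i\le N_0$ and
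$1\le x\le q-1$. For $\tau\in[0,1)$, let $\mathcal A_\tau$ be the symmetric
$0$--$1$ matrix whose entry at $((i,x),(j,y))$ is $1$ exactly when the
fractional part of $xy/q+\tau$ is less than $w_{ij}/\bar\lambda$. Then
$L_\tau=\diag(\mathcal A_\tau\one)-\mathcal A_\tau$ is the Laplacian of a simple
graph, since loops cancel. Averaging over $\tau$ gives
$$\bar L=\int_0^1cL_\tau\,d\tau
=\bar\lambda I-W\otimes\frac{\one\one^T}{q-1}.$$
The spectrum of $\bar L$ on $\one^\perp$ lies in
$[\bar\lambda-\sigma',\bar\lambda+\sigma']$. With
$U=U_1\otimes\one/\sqrt{q-1}$, we have $\bar LU=U(\bar\lambda I-\sigma B)$.

It remains to show that every $cL_\tau$ belongs to $\mathcal S$. We use the
Fourier estimate that underlies the P\'olya--Vinogradov inequality. The $(i,j)$
block of $\mathcal A_\tau$ is $(\chi(xy))_{x,y}$, where $\chi$ is the indicator
of a cyclic interval of $qw_{ij}/\bar\lambda+O(1)$ residues modulo $q$. All row
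sums of this block are therefore $qw_{ij}/\bar\lambda+O(1)$. The Fourier
coefficients of $\chi$ satisfy $\hat\chi(0)=w_{ij}/\bar\lambda+O(1/q)$ and
$|\hat\chi(\xi)|\le1/(2|\xi|)$ for $0<|\xi|<q/2$. For such $\xi$, the matrix
$(\exp(2\pi\sqrt{-1}\,\xi xy/q))_{x,y}$ has norm at most $\sqrt q$. So the block
differs from $(w_{ij}/\bar\lambda)\one\one^T$ by $O(\sqrt q\log q)$ in norm. It
follows that
$$\|cL_\tau-\bar L\|=O(\bar\lambda N_0\,q^{-1/2}\log q),$$
uniformly in $B$ and $\tau$. For large $q$ this is less than $r-\sigma'$, and
then $cL_\tau\in\mathcal S$. \done

\head{Proof of Theorem 3.} Condition (\ref{common}) is Theorem 1(c) for $m=1$
and $G_1=\diag\{-b,-a\}$. This class contains $\mathcal U(a,b)$, as a constant
orthonormal $\Phi$ shows, which proves sufficiency.

Conversely, let $\gamma$ be a common rate for $\mathcal U(a,b)$. Fix a
measurable symmetric $B(t)$ with $\|B(t)\|\le1$. Let $\Psi_\sigma$ be the
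transition operator of
\begin{equation}\label{sig}
\dot V=(J-\bar\lambda A)V+\sigma AVB(t),\qquad V\in\R^{n\times n}.
\end{equation}
By (F2) and Theorem 1, it suffices to prove exponential stability for
$\sigma=r$.

First let $0<\sigma<r$, and take $U$ and $\mathcal S$ from Lemma 4. Consider the
systems $\dot Y=JY-AY\bar L(t)$ on $\{Y:Y\one=0\}$, with $\bar L(t)$ piecewise
constant in $\mathcal S$. Lemma 2, applied with $J+\frac\gamma2I$ in place of
$J$, gives a common bound $K_\sigma e^{-\gamma(t-\tau)/2}$ for their transition
operators. By fast switching and (F3), the same bound holds when $\bar L(t)$ is
piecewise constant in the convex hull of $\mathcal S$. The substitution
$Y=VU^T$ transfers the bound to (\ref{sig}) with piecewise constant $B$, and
(F3) extends it to the given measurable $B$.

To reach $\sigma=r$ we use subharmonicity, as in Vesentini's theorem on the
spectral radius. Complexify (\ref{sig}) and, for complex $\sigma$, put
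$$\beta_j(\sigma)=2^{-j}\sup_{\tau\ge0}\log\|\Psi_\sigma(\tau+2^j,\tau)\| .$$
The operators on the right are entire in $\sigma$. They and their inverses are
locally bounded in $\sigma$, uniformly in $\tau$. Hence $\beta_j$ is continuous
and subharmonic. The sequence $\beta_j$ is nonincreasing by
submultiplicativity, and it is locally bounded below. Its limit $\beta$ is
therefore subharmonic, and we have shown that $\beta\le-\gamma/2$ on $(0,r)$. A
connected planar set with more than one point is non-thin at every point of its
closure [20, Theorem 3.8.3]. For the segment $(0,r)$ this means that
$$\beta(r)=\limsup_{\sigma\uparrow r}\beta(\sigma)\le-\gamma/2.$$
Thus $\beta_j(r)<0$ for some $j$, and (\ref{sig}) is exponentially stable for
$\sigma=r$. \done

\subsection*{D. An Example}

Let $f(x)=Jx$, where
$$J=\begin{pmatrix}-1&5\\5/2&-1\end{pmatrix},\qquad
A=\begin{pmatrix}0&5/2\\5/2&0\end{pmatrix}.$$
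The isolated node is unstable. Since it is linear, transverse stability is the
same as global exponential decay of the differences $x_i-x_j$. Take $m=2$,
$G_1=-1$, $G_2=-2$, and a constant $\omega_{12}=\omega$. The two mode matrices
are
$$F_1=J-A=\begin{pmatrix}-1&5/2\\0&-1\end{pmatrix},\qquad
F_2=J-2A=\begin{pmatrix}-1&0\\-5/2&-1\end{pmatrix}.$$
We show that all networks in this class synchronize exponentially if and only
if $\omega<1/2$.

Choose
$$P_1=\begin{pmatrix}8&9\\9&32\end{pmatrix},\qquad
P_2=\begin{pmatrix}32&-9\\-9&8\end{pmatrix},\qquad
R_{12}=R_{21}=30\,\omega I .$$
Since $\|P_1-P_2\|=30$, inequality (\ref{L2}) holds. Both matrices
$\He(P_kF_k)$ have the eigenvalues $-15$ and $-20$. So for $\omega<1/2$,
inequality (\ref{L1}) holds after all the matrices are divided by
$15-30\omega$.

For $\omega\ge1/2$, take three nodes and an orthonormal basis $\phi_1,\phi_2$ of
$\one^\perp$ that rotates with $\Omega_{21}=1/2$. Then
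$C=-\Pi-\phi_2\phi_2^T$, and all its weights are at least $1/6$. System
(\ref{mov}) is
$$\dot v_1=F_1v_1+\tfrac12v_2,\qquad\dot v_2=F_2v_2-\tfrac12v_1 .$$
It has the constant solution $v_1=(2,1)^T$, $v_2=(-1,2)^T$, so this network does
not synchronize.

This failure is invisible to criteria based on the eigenvalues of commuting
networks. Consider the positive definite form
$\mathcal V(x,y)=(x^2+y^2)^2-xy(x^2-y^2)$. Along the system with matrix $F_1$,
$$-16\,\dot{\mathcal V}=(8x^2-14xy+3y^2)^2+y^2(2x-3y)^2+6y^4,$$
which is positive definite. The rotation $(x,y)\mapsto(y,-x)$ preserves
$\mathcal V$ and conjugates $F_1$ to $F_2$. Therefore
$\dot w=(J+\lambda(t)A)w$ is exponentially stable for every measurable
$\lambda(t)\in[-2,-1]$. Thus every network with fixed eigenvectors and
transverse eigenvalues in $[-2,-1]$ synchronizes, however these eigenvalues
vary. This includes each frozen configuration of the rotating network, and its
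time average. Stable switched systems without a common quadratic Lyapunov
function are well known [21]. Theorem 1 shows that this gap corresponds to
networks with moving eigenvectors that are not transversely stable.

\section*{\centerline{IV. CONCLUSIONS}}

We have extended the synchronization criterion of L\"u and Chen from fixed
eigenvectors to rigidly rotating ones. Given the Jacobian along the synchronous
orbit, the inner-coupling matrix, the eigenvalues or bands, and bounds on the
rotation speeds, transverse stability of the whole network class is equivalent
to the coupled inequalities (\ref{L1}) and (\ref{L2}). It is already decided by
networks with $mn+1$ nodes. For constant coupling data on a compact invariant
set, the Lyapunov matrices can be chosen as functions of the node state.

Two questions remain open. We have shown that nonnegative weights suffice for
necessity only in the case of one positive band, and we do not know the exact
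criterion for several bands under that restriction. We also do not know the
exact criterion when some multiplicities are fixed below $n$ and the
eigenvectors move. In both cases our inequalities remain sufficient.

\section*{\centerline{REFERENCES}}
\begingroup\small\parindent0pt\parskip3pt

[1] J. L\"u and G. Chen, ``A time-varying complex dynamical network model and
its controlled synchronization criteria,'' {\it IEEE Trans. Automat. Control},
vol. 50, pp. 841--846, 2005.

[2] L. M. Pecora and T. L. Carroll, ``Master stability functions for
synchronized coupled systems,'' {\it Phys. Rev. Lett.}, vol. 80,
pp. 2109--2112, 1998.

[3] S. Boccaletti, D.-U. Hwang, M. Chavez, A. Amann, J. Kurths and L. M. Pecora,
``Synchronization in dynamical networks: Evolution along commutative graphs,''
{\it Phys. Rev. E}, vol. 74, 016102, 2006.

[4] J. Zhao, D. J. Hill and T. Liu, ``Synchronization of complex dynamical
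networks with switching topology: A switched system point of view,''
{\it Automatica}, vol. 45, pp. 2502--2511, 2009.

[5] R. Jeter, A. Boateng, M. Porfiri and I. Belykh, ``Rate-selective
synchronization in switching networks: when timing meets structure,''
arXiv:2611.03355, 2026.

[6] C. I. del Genio, M. Romance, R. Criado and S. Boccaletti, ``Synchronization
in dynamical networks with unconstrained structure switching,''
{\it Phys. Rev. E}, vol. 92, 062819, 2015.

[7] C. W. Wu, {\it Synchronization in Complex Networks of Nonlinear Dynamical
Systems}. Singapore: World Scientific, 2007.

[8] V. N. Belykh, I. V. Belykh and M. Hasler, ``Connection graph stability
method for synchronized coupled chaotic systems,'' {\it Physica D}, vol. 195,
pp. 159--187, 2004.

[9] D. J. Stilwell, E. M. Bollt and D. G. Roberson, ``Sufficient conditions for
fast switching synchronization in time-varying network topologies,''
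{\it SIAM J. Appl. Dyn. Syst.}, vol. 5, pp. 140--156, 2006.

[10] A. Megretski and S. Treil, ``Power distribution inequalities in
optimization and robustness of uncertain systems,'' {\it J. Math. Syst. Estim.
Control}, vol. 3, pp. 301--319, 1993.

[11] K. Poolla and A. Tikku, ``Robust performance against time-varying
structured perturbations,'' {\it IEEE Trans. Automat. Control}, vol. 40,
pp. 1589--1602, 1995.

[12] A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for
Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.

[13] A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' {\it Syst. Control
Lett.}, vol. 28, pp. 7--10, 1996.

[14] O. M. Shalit and E. Shamovich, ``A spectral radius for matrices over an
operator space,'' arXiv:2501.01325, 2025.

[15] A. Sundararajan, B. Van Scoy and L. Lessard, ``Analysis and design of
first-order distributed optimization algorithms over time-varying graphs,''
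{\it IEEE Trans. Control Netw. Syst.}, vol. 7, pp. 1597--1608, 2020.

[16] W. Arveson, ``Subalgebras of $C^*$-algebras II,'' {\it Acta Math.},
vol. 128, pp. 271--308, 1972.

[17] T. Ando, ``Structure of operators with numerical radius one,''
{\it Acta Sci. Math. (Szeged)}, vol. 34, pp. 11--15, 1973.

[18] H. K. Khalil, {\it Nonlinear Systems}, 3rd ed. Upper Saddle River:
Prentice Hall, 2002.

[19] P. Leopardi, ``A partition of the unit sphere into regions of equal area
and small diameter,'' {\it Electron. Trans. Numer. Anal.}, vol. 25,
pp. 309--327, 2006.

[20] T. Ransford, {\it Potential Theory in the Complex Plane}. Cambridge:
Cambridge Univ. Press, 1995.

[21] W. P. Dayawansa and C. F. Martin, ``A converse Lyapunov theorem for a class
of dynamical systems which undergo switching,'' {\it IEEE Trans. Automat.
Control}, vol. 44, pp. 751--760, 1999.
\par\endgroup
\end{document}
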